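# Worst-Case Order of the Beale-Powell Restart Algorithm with Exact Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Beale-Powell restart algorithm with exact line searches, near a minimizer where the Hessian is positive definite and locally Lipschitz continuous. For $n\ge5$ variables, its worst-case R-order is proved to be exactly $((1+\sqrt3)/2)^{1/(n-2)}$. For $n\ge3$, the worst-case order becomes $((1+\sqrt5)/2)^{1/(n-1)}$ if Powell's orthogonality test is removed, and it is one for the globally convergent modification of Dai and Yuan. These values are attained on smooth strongly convex functions. For $n\ge4$, none of the three algorithms retains the $n$-step quadratic convergence of steepest descent restarts.

**Keywords**: unconstrained optimization, conjugate gradient, restart, order of convergence, Lanczos process.

A conjugate gradient method for the problem

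$$\min f(x),\quad x\in R^n \tag{0.1}$$

takes steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{0.2}$$

where $g_k=\nabla f(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Without restarts, convergence can be linear even if $f$ is quadratic near the solution [1, 2]. If $d_k$ is reset to $-g_k$ every $n$ steps and the line searches are exact, then near a nondegenerate minimizer of a smooth function

$$\|g_{k+n}\|=O(\|g_k\|^2) \tag{0.3}$$

at the restart iterations [3, 4]. The R-order is then at least $2^{1/n}$. This estimate is the classical reason for restarting.

Beale [5] showed that a third term in (0.2) allows a restart that keeps the last direction and still terminates on quadratics. Powell [6] added tests that decide when to restart. Dai and Yuan [7] showed that the resulting Beale-Powell algorithm can fail on nonconvex functions, and proved global convergence after truncating its two coefficients at zero. Global convergence of other three-term methods is treated in [8]. These results leave open how much of (0.3) survives, and to our knowledge the order of the algorithm has not been determined. For related questions on variable metric methods, see [9, 10] and the recent counterexamples [11, 12].

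Put

$$\rho=\frac{1+\sqrt3}{2},\qquad \varphi=\frac{1+\sqrt5}{2}.$$

For exact line searches, and a locally Lipschitz Hessian that is positive definite at the limit, we prove the following.

| Algorithm | Dimension | Worst-case R-order |
|---|---|---|
| Beale-Powell | $n\ge5$ | $\rho^{1/(n-2)}$ |
| Beale-Powell without the orthogonality test | $n\ge3$ | $\varphi^{1/(n-1)}$ |
| Modification of Dai and Yuan | $n\ge3$ | $1$ |

Thus for $n\ge5$ the Beale-Powell algorithm may need about $2.22(n-2)$ iterations to double the number of correct digits, where (0.3) needs $n$. We also find its order for $n=3$. For $n=4$ we only locate it between $1.164$ and $1.174$.

The two constants have a simple origin. The vector $y_t$ stored at a restart carries a relative error of order $\|g_t\|$, inherited from the previous cycle. A full cycle therefore reduces $\|g_{t+1}\|$ only to about $\|g_t\|\|g_{t+1}\|$. Powell's test can end the cycle one step earlier, at about $\|g_t\|^{1/2}\|g_{t+1}\|$. This leads to $\varphi^2=\varphi+1$ and $\rho^2=\rho+\frac12$. The main difficulty is to show that the early restart can occur in every cycle of one run. For this we solve an inverse eigenvalue problem, which gives a quadratic cycle that reproduces itself up to an orthogonal map, and then find a nonlinear run that follows it.

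Examples that repeat up to a symmetry have been used in [1, 2, 13, 14]. Our estimates of approximate conjugacy follow the general approach of [3, 4].

## 1. Beale-Powell restart algorithm and its cycles

*Algorithm 1.*

*Step* **1** Choose $x_1$, $c_1,c_2\in(0,1)$ and $c_3>1$. Put $k=t=1$, $d_1=-g_1$, and go to Step 5.

*Step* **2** Put $t=k-1$ if $k-t\ge n$ or if
$$|g_{k-1}^Tg_k|>c_1\|g_k\|^2. \tag{1.1}$$

*Step* **3** Compute
$$d_k=-g_k+\beta_kd_{k-1}+\gamma_kd_t, \tag{1.2}$$
$$\beta_k=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \gamma_k=\frac{g_k^Ty_t}{d_t^Ty_t}\quad(k>t+1),\qquad \gamma_{t+1}=0. \tag{1.3}$$

*Step* **4** If $k>t+1$ and the condition
$$-c_3\|g_k\|^2\le d_k^Tg_k\le-c_2\|g_k\|^2 \tag{1.4}$$
fails, put $t=k-1$ and return to Step 3.

*Step* **5** Put $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$. Otherwise increase $k$ by one and go to Step 2.

The formula for $\gamma_k$ is that of [5, 6]. We read the index $t-1$ printed in [7, (1.4)] as $t$. *Algorithm 2* is the modification of [7], in which $\beta_k$ and $\gamma_k$ are replaced by their positive parts. *Algorithm 3* is Algorithm 1 without the test (1.1). Line searches are always exact:

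$$\alpha_k>0,\qquad g_{k+1}^Td_k=0. \tag{1.5}$$

**Assumption 1.** *The run is infinite and converges to a point $x^*$ with $\nabla f(x^*)=0$. The Hessian is Lipschitz continuous near $x^*$, and $A=\nabla^2f(x^*)$ is positive definite.*

The R-order [15] of such a run is

$$\liminf_{k\to\infty}\big(\log(1/\|g_k\|)\big)^{1/k}. \tag{1.6}$$

The *worst-case order* of an algorithm is the infimum of (1.6) over all its runs in $R^n$ that satisfy Assumption 1.

A *cycle* consists of the steps $k>t$ taken with one value of $t$. When studying one cycle, we renumber so that $t=0$. By induction, (1.2) and (1.3) give

$$d_k^Ty_0=0\qquad(k\ge1). \tag{1.7}$$

**Lemma A** (Beale [5]) *Let $f$ be quadratic with positive definite Hessian $A$. Let $d_0=u\ne0$, $y_0=Au$ and $g_1\perp u$. If $g_1,\dots,g_k\neq0$, then (1.2), (1.3) and (1.5) give mutually conjugate directions $d_0,\dots,d_k$. They span the same space as $u,g_1,\dots,g_k$, and $g_{k+1}$ is orthogonal to that space.*

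In this situation put $B=A-Auu^TA/(u^TAu)$, the matrix used in deflation [16]. Then $Bu=0$ and $Bd_k=Ad_k$ for $k\ge1$. Hence

$$Bg_k=-y_k/\alpha_k+\beta_ky_{k-1}/\alpha_{k-1}, \tag{1.8}$$

where the last term is absent for $k=1$, and $\beta_k=\|g_k\|^2/\|g_{k-1}\|^2$ for $k\ge2$. Up to nonzero factors, the gradients are therefore the Lanczos vectors obtained by orthogonalizing $g_1,Bg_1,B^2g_1,\dots$.

Our examples have the form
$$F(x)=\tfrac12x^TAx+C(x)$$
near the origin, where $C$ is a homogeneous cubic. Cutting $C$ off smoothly outside a small ball makes $F$ strongly convex on $R^n$.

Let $\mathcal V$ be the manifold of orthonormal pairs $\sigma=(u,z)$. A cycle for $F$ has *data* $(\sigma,h,\ell)$ if $g_1=hz$ and $s_0=\ell u$. The numbers $h,\ell$ may have either sign. Divide all points, gradients and directions by $h$. Since (1.2) is unaffected by separate scalings of $d_0$ and $y_0$, we obtain a cycle for $\frac12x^TAx+hC(x)$ with

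$$g_1=z,\qquad d_0=u,\qquad y_0=Au+h\nabla^2C(x_1)u-\ell\nabla C(u). \tag{1.9}$$

This *scaled cycle* also makes sense if $h$ or $\ell$ is zero. For $h=\ell=0$ it is the *quadratic cycle* of Lemma A.

Suppose that $m\le n-1$ and that the quadratic cycle from $\sigma^*$ has $g_1,\dots,g_m\ne0$. By the implicit function theorem, the first $m$ scaled steps depend smoothly on the data near $(\sigma^*,0,0)$, uniformly for $C$ in a bounded set. By Lemma A and continuity, no restart occurs at $k=2,\dots,m$. We denote the outcome of the scaled cycle by

$$G=g_{m+1},\qquad s_m=\Lambda u^+,\qquad\|u^+\|=1, \tag{1.10}$$

with either smooth choice of sign for $u^+$. For $h=0$, (1.7) gives

$$u^TAd_k=\ell\,\xi^Td_k\quad(1\le k\le m),\qquad \xi=\nabla C(u). \tag{1.11}$$

The next lemma lets us reach a prescribed sequence of cycles from the standard start $d_1=-g_1$.

**Lemma 1.1** *Let $F$ be $C^\infty$ and strongly convex, and let $1\le P\le n-1$. Let $g_1,\dots,g_{P+1}$ be nonzero orthogonal vectors with $g_{P+1}=\nabla F(\bar x)$, and put $d_i=-\|g_i\|^2\sum_{l\le i}g_l/\|g_l\|^2$. Suppose that on a compact set $\Omega$*

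$$F(x)>F(\bar x)+g_i^T(x-\bar x),\qquad i=1,\dots,P. \tag{1.12}$$

*Then there are a $C^\infty$ strongly convex $f$, equal to $F$ near $\Omega\cup\{\bar x\}$, and a starting point from which Algorithms 1–3 produce these gradients and directions, with $t=1$ and $x_{P+1}=\bar x$.*

**Proof** Put $x_{P+1}=\bar x$. For $i=P,\dots,1$ in turn, take a small $\tau>0$ and set $x_i=x_{i+1}-\tau d_i$ and
$$Q(x)=F(x_{i+1})-\tfrac\tau2\|g_i\|^2+g_i^T(x-x_{i+1})+\tau\|x-x_i\|^2 .$$
Since $g_{i+1}\perp d_i$, we have $F(x_i)=F(x_{i+1})+O(\tau^2)<Q(x_i)$.

On the other hand, $Q<F$ at $x_{i+1}$ and, by (1.12), on $\Omega$. The same holds at $x_{i+2},\dots,x_{P+1}$ by strict convexity, because $(g_i-g_{i+1})^Td_l=0$ for $l>i$.

Replace $F$ by the smoothed maximum $\frac12(F+Q+\chi(F-Q))$, where $\chi$ is smooth and convex and $\chi(s)=|s|$ outside a sufficiently small interval around zero. As $|\chi'|\le1$, the new function is strongly convex. It equals $Q$ near $x_i$ and is unchanged near $\Omega$ and the later points. For small $\tau$, (1.12) persists with $x_i$ in place of $\bar x$, so the process can continue.

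Finally, the orthogonal gradients give $\beta_k=\|g_k\|^2/\|g_{k-1}\|^2$, $\gamma_k=0$, (1.5), and no restart. □

We use this lemma in the following setting. A sequence of cycles for $F$ converges to $0$. Its first cycle has $m\ge2$ steps and data close to $(\sigma^*,0,0)$, where $G=0$. Let $\bar x$ be the unscaled point $x_m$ of that cycle, $\bar g=\nabla F(\bar x)$, and $\Omega$ the closure of the set of later points.

A positive multiple of $d_m$ has the form $\bar d=-\bar g+v$ with $v\perp\bar g$. The ratio $\|v\|/\|\bar g\|$ is bounded below, since $\beta_md_{m-1}+\gamma_mu\ne0$ in the quadratic cycle. Choose orthonormal $q_1,\dots,q_P\perp\bar g$ with $v=\|v\|P^{-1/2}\sum q_i$, and put $g_i=-P^{1/2}\|\bar g\|^2q_i/\|v\|$. Then $d_{P+1}=\bar d$, $g_i=O(|h|)$ and $g_i^T\bar d=\bar g^T\bar d$.

By strong convexity, (1.12) holds at the successor of $\bar x$ with a margin of order $h^2$. All of $\Omega$ lies within $O(|h|\|G\|)=o(|h|)$ of that point. So the lemma applies, for any $P\le n-1$.

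## 2. An example with an early restart in every cycle

In this section $n\ge5$ and $m=n-2$. We begin with the polynomials from which the Hessian is built.

**Lemma 2.1** *There are $N\ge4$, numbers $0<\lambda_1<\dots<\lambda_N$ and $\mu$, and real polynomials $p,r,w$ in $\zeta$, of exact degrees $N-2$, $N-3$ and $2N-n\le3$, such that*

(a) *$r(\mu)=0$, and $(\zeta-\mu)p$ has one zero in each interval $(\lambda_i,\lambda_{i+1})$;*

(b) *$p$ divides $\zeta r^2-w$;*

(c) *$H=\zeta(p^2-r^2)-w$ vanishes at every $\lambda_i$;*

(d) *$w(\lambda_i)\ge0$ for all $i$, and all zeros of $w$ are simple and are among the $\lambda_i$.*

**Proof** Note that (b) implies $H=-2w$ at the zeros of $p$.

For $n=5$ take $\mu=2$ and
$$r=\zeta-2,\qquad p=-\zeta^2+6\zeta-4,\qquad w=4(\zeta-1)(\zeta^2-5\zeta+2).$$
Then $\zeta r^2-w=(3\zeta-2)p$ and $H=(\zeta-1)(\zeta^2-5\zeta+2)(\zeta^2-6\zeta-4)$. The $\lambda_i$ are $\frac{5-\sqrt{17}}2,\ 1,\ \frac{5+\sqrt{17}}2,\ 3+\sqrt{13}$. They are separated by $3-\sqrt5,\ 2,\ 3+\sqrt5$.

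For $n=6$ take $\mu=6$ and
$$r=2(\zeta-6),\qquad p=4\zeta^2-39\zeta+75,\qquad w=75(\zeta-3)(\zeta-7).$$
Then $\zeta r^2-w=(\zeta-21)p$, and $p$ has zeros $\nu_1\in(2,3)$ and $\nu_2\in(7,8)$, where $H<0$. Also $H(1)>0$, $H(3)=H(7)=0$ and $H(+\infty)=+\infty$. Take $\lambda_2=3$, $\lambda_3=7$, and zeros $\lambda_1\in(1,\nu_1)$ and $\lambda_4>\nu_2$ of $H$.

For $n\ge7$ put $N=\lceil n/2\rceil$ and
$$r=3(\zeta-\mu)\prod_{i=1}^{N-4}(\zeta-2i),$$
with $\mu\in(0,\frac12)$ so small that $r^2<\frac12$ on $[0,\mu]$. For a small $\varepsilon>0$, let $w=\varepsilon$ if $n$ is even and $w=\zeta-\varepsilon$ if $n$ is odd.

Since $r^2>1$ at the positive odd integers, $\zeta r^2-w$ has zeros $\nu_2\in(\mu,1)$ and $\nu_{i+2}\in(2i,2i+1)$ for $1\le i\le N-4$. A further sign change gives a zero $\nu_1\in(0,\mu/2)$ for even $n$, and $\nu_1\in(\varepsilon,2\varepsilon)$ for odd $n$. Put $p=L\prod_{i=1}^{N-2}(\zeta-\nu_i)$. Then (b) holds and $H(\nu_i)<0$.

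We choose $L$ so that $H$ has a zero $\lambda_1\in(0,\nu_1)$ and is positive at the test points $\mu$ and $2i+\frac32$, $0\le i\le N-4$.

For even $n$, take $L$ so large that $H>0$ at these points and at $\nu_1/2$. Since $H(0)<0$, the zero $\lambda_1$ exists.

For odd $n$, take $\lambda_1=\varepsilon$ and determine $L$ from $p(\varepsilon)=r(\varepsilon)$. As $\varepsilon\to0$, we have $|L|\to\infty$, and the $\nu_i$ stay away from the test points. For $\nu_2$ this follows from $r(\nu_2)^2=1-\varepsilon/\nu_2\ge\frac12$. So $H>0$ at the test points for small $\varepsilon$.

Now $H$ has a zero in $(\nu_1,\mu)$, one in $(\mu,\nu_2)$, and one between each of $\nu_2,\dots,\nu_{N-2}$ and the next test point. Taking these as $\lambda_2,\dots,\lambda_N$ gives (a), (c) and (d). □

**Lemma 2.2** *There are a positive definite $A$, an orthogonal $S$ commuting with $A$, and $\sigma^*=(u,z)\in\mathcal V$, such that the quadratic cycle from $\sigma^*$ satisfies*
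$$g_1,\dots,g_m\ne0,\qquad g_{m+1}=0,\qquad \gamma_m\ne0,\qquad d_m\parallel Su.$$
*Moreover, $Sz\perp u,g_1,\dots,g_m$, and $z^TAu=0$, $(Sz)^TAu\ne0$.*

**Proof** Let $E_i$ be a plane if $w(\lambda_i)>0$ and a line otherwise. The orthogonal sum of the $E_i$ has dimension $2N-\deg w=n$. On $E_i$, let $A=\lambda_iI$ and let $S$ be a rotation through $\theta_i$, where
$$\cos\theta_i=r(\lambda_i)/p(\lambda_i).$$
By (c) and (d), this number lies in $[-1,1]$. On a line it is $\pm1$, and $S$ is multiplication by it.

Put $\Pi=\prod(\zeta-\lambda_i)$. By (a), the numbers
$$\frac{\lambda_ip(\lambda_i)}{(\lambda_i-\mu)\Pi'(\lambda_i)}$$
have one sign. We may choose the sign of $p$ at the outset so that they are positive. Let them be the squared norms of the components of $z$ in the $E_i$. We normalize $u$ and $z$ only at the end.

Put $R=(\zeta-A)^{-1}$ and $M_k(\zeta)=z^T(A-\mu)RS^kz$. The residue of $M_k$ at $\lambda_i$ is $\lambda_ip(\lambda_i)\cos(k\theta_i)/\Pi'(\lambda_i)$. Comparing partial fractions, and using (b) and (c) for $k=2$, we obtain

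$$M_0=\frac{\zeta p}{\Pi},\qquad M_1=\frac{\zeta r}{\Pi},\qquad M_2=\frac{\zeta r^2-w}{p\,\Pi}. \tag{2.1}$$

Thus $M_0(0)=M_1(0)=M_1(\mu)=0$, and $M_1$ has exact order $\zeta^{-2}$ at infinity. These facts say that

$$z^T(I-\mu A^{-1})z=0,\qquad z^TA^iSz=0\ \ (i=-1,0,1),\qquad z^TA^2Sz\ne0. \tag{2.2}$$

Define $u=(I-\mu A^{-1})Sz$, $y=Au$ and $\kappa=u^Ty$. As $\mu$ is not an eigenvalue of $A$, we have $\kappa>0$. By (2.2),
$$u\perp Sz,\qquad z\perp y,\qquad (Sz)^Ty=z^T(A-\mu)z=\kappa,\qquad y^TSy\neq0,$$
and both $z$ and $Sy$ lie in the $m$-dimensional space $W=\{u,Sz\}^\perp$. The matrix $B=A-yy^T/\kappa$ satisfies $Bu=0$ and $BSz=\mu Sz$, so it leaves $W$ invariant.

From $(A-\mu)R=(\zeta-\mu)R-I$ we get
$$z^TRy=M_1,\quad z^TRSy=M_2,\quad y^TRSy=(\zeta-\mu)M_1,\quad \kappa+y^TRy=(\zeta-\mu)M_0.$$
The Sherman-Morrison formula and (2.1) now give

$$z^T(\zeta-B)^{-1}Sy=M_2-\frac{M_1^2}{M_0}=-\frac{w}{p\,\Pi}. \tag{2.3}$$

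The right side has exact order $\zeta^{-m}$ at infinity. Hence $Sy$ is orthogonal to $z,Bz,\dots,B^{m-2}z$, but not to $B^{m-1}z$. These $m$ Krylov vectors are therefore independent and span $W$.

By (1.8), $g_1,\dots,g_m$ is an orthogonal basis of $W$, $g_{m+1}=0$ and $g_m\parallel Sy$. Finally, $\alpha_mAd_m=-g_m$ gives $d_m\parallel Su$, and $\gamma_m=g_m^Ty/\kappa\ne0$. □

Fix these $A$, $S$ and $\sigma^*=(u^*,z^*)$. Choose the sign in (1.10) so that $u^+=Su^*$ at $(\sigma^*,0,0)$, and let $\Lambda^*\ne0$ be the value of $\Lambda$ there.

For the quadratic cycle from a nearby $\sigma=(u,z)$, let $q=q(\sigma)$ be the unit vector near $Sz^*$ that is orthogonal to $u,g_1,\dots,g_m$. Using the $u^+$ of that cycle, define
$$\Phi(\sigma)=(S^{-1}u^+,S^{-1}q),\qquad a(\sigma)=z^TAu .$$

**Lemma 2.3** *The map $\Phi$ is a local diffeomorphism of $\mathcal V$ that fixes $\sigma^*$. There is a nonzero linear functional $K$ on cubic forms such that, uniformly for bounded $C$, the scaled cycle satisfies*

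$$G=\Lambda\,a(\Phi(\sigma))\,q(\sigma)+O(|\ell|+|h|), \tag{2.4}$$
$$G^Tg_m=K(C)\ell+O(|\ell|\,\|\sigma-\sigma^*\|+\ell^2+|h|), \tag{2.5}$$
$$\Lambda\,G^TAu^+=\|G\|^2-G^Tg_m+O(|h|). \tag{2.6}$$

**Proof** First let $h=\ell=0$. The vectors $d_0,\dots,d_m,A^{-1}q$ form a conjugate basis, and $q^TAd_k=0$ for $1\le k<m$. Expanding $q$ in this basis gives
$$q=\frac{u^TAq}{u^TAu}\,u+\frac{(u^+)^TAq}{(u^+)^TAu^+}\,u^++\frac{A^{-1}q}{q^TA^{-1}q}.$$
The first term is nonzero at $\sigma^*$. So $u$, and with it $B$, can be recovered smoothly from $(u^+,q)$.

The component of $Au^+$ orthogonal to $q$ is $-g_m/\Lambda$. For $k=m,\dots,2$, relation (1.8) recovers the direction of $g_{k-1}$ by removing from $Bg_k$ its components along $g_k$ and $g_{k+1}$. When $k=m$ we use $q$ in place of $g_{m+1}$. This recovers $z$ smoothly. Hence $\Phi$ has a smooth left inverse and is a local diffeomorphism.

Still for $h=\ell=0$, we have $G\parallel q$ and $q^TG=q^Ty_m=\Lambda q^TAu^+$. Smooth dependence gives (2.4). Relation (2.6) follows from $G-g_m=\Lambda Au^++O(|h|)$.

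Now let only $h$ be zero. Formula (1.3) gives $d_m^Ty_{m-1}=\gamma_mu^Ty_{m-1}$. So, by (1.11),
$$G^Td_{m-1}=\alpha_md_m^TAd_{m-1}=\ell\alpha_m\gamma_m\xi^Td_{m-1},\qquad G^Tu=\ell\,\xi^T\sum_{k=1}^m\alpha_kd_k .$$
Since $g_m=-d_m+\beta_md_{m-1}+\gamma_mu$ and $G\perp d_m$, it follows that
$$G^Tg_m=\ell\,\gamma_m\nabla C(u)^T\Big(\sum_{k=1}^m\alpha_kd_k+\alpha_m\beta_md_{m-1}\Big).$$
Let $K(C)$ be the coefficient of $\ell$, evaluated at $(\sigma^*,0,0)$. Then (2.5) holds. The vector in parentheses is nonzero because the $d_k$ are independent. Also $\gamma_m\ne0$, and $\nabla C(u^*)$ can be any vector. Hence $K\ne0$. □

**Lemma 2.4** *For almost every cubic form $C$, there is a $C^\infty$ strongly convex function, equal to $\frac12x^TAx+C(x)$ near $0$, on which Algorithm 1 has an infinite run converging to $0$ with R-order at most $\rho^{1/(n-2)}$.*

**Proof** Put $C_j=C\circ S^j$ and $K_j=K(C_j)$ for $j\ge0$. The functionals $C\mapsto K_j$ have equal norms with respect to an orthogonally invariant inner product. So in any fixed ball, the set where $|K_j|<2^{-j}$ has measure $O(2^{-j})$. By the Borel-Cantelli lemma, for almost every $C$ there is $c>0$ with

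$$|K_j|\ge c\,2^{-j}\qquad(j\ge0). \tag{2.7}$$

Fix such a $C$. We seek consecutive cycles with data $(S^j\sigma_j,h_j,\ell_j)$. After applying $S^{-j}$, the $j$-th cycle has data $(\sigma_j,h_j,\ell_j)$ and cubic term $C_j$.

The function $a$ vanishes at $\sigma^*$. Its differential there is nonzero, as is seen by turning $z^*$ towards $Sz^*$. Complete it to local coordinates $(a,b)\in R\times R^{2n-4}$ centered at $\sigma^*$.

*A family of trial cycles.* Choose a small $\ell_0$ with $K_0\ell_0>0$, and $h_0$ with $|h_0|=|\ell_0|^{1.4}$ and $\Lambda^*K_1h_0>0$. Take any parameters
$$\tau_j\in[\tfrac12,2],\qquad \eta_j\in[-1,1]^{2n-4}.$$
Given $h_j$ and $\ell_j$, put $D_j=\operatorname{sign}(K_{j+1}K_{j+2})\sqrt{K_j\ell_j}$. Define $\sigma_j$ by requiring that $\Phi(\sigma_j)$ have coordinates

$$a=\tau_jD_j/\Lambda^*,\qquad b=|\ell_j|^{0.4}\eta_j . \tag{2.8}$$

Run the scaled cycle for $m$ steps, and set
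$$\delta_j=\operatorname{sign}(D_j)\|G\|,\quad h_{j+1}=\delta_jh_j,\quad \ell_{j+1}=\Lambda h_j,\quad \sigma_j^+=(S^{-1}u^+,S^{-1}G/\delta_j).$$

Below, $o(1)$ tends to zero with $\ell_0$, uniformly in $j$ and in the parameters. We claim that

$$K_j\ell_j>0,\quad \Lambda^*K_{j+1}h_j>0,\quad |\ell_j|^{1.5}\le|h_j|\le|\ell_j|^{1.3},\quad |\ell_j|\le|\ell_0|^{(1.2)^j}. \tag{2.9}$$

Suppose this holds for $j$. For small $\ell_0$, (2.7) gives $|K_j|\ge|\ell_j|^{0.02}$. Hence
$$|\ell_j|^{0.51}\le|D_j|=O(|\ell_j|^{0.5}),\qquad \|\sigma_j-\sigma^*\|=O(|\ell_j|^{0.4}).$$
By (2.4) and (2.5),

$$\delta_j=D_j(\tau_j+o(1)),\qquad \sigma_j^+=\Phi(\sigma_j)+O(|\ell_j|^{0.49}),\qquad G^Tg_m=D_j^2(1+o(1)). \tag{2.10}$$

The ratio $\log|h_{j+1}|/\log|\ell_{j+1}|$ is therefore within $o(1)$ of the interval $[1+\frac{0.5}{1.5},\,1+\frac{0.51}{1.3}]$, which lies inside $(1.3,1.5)$. Also $|\ell_{j+1}|=O(|\ell_j|^{1.3})\le|\ell_j|^{1.2}$. The sign conditions pass to $j+1$ by the choice of the sign of $D_j$. This proves (2.9), so all trial cycles are defined.

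*Joining the cycles.* The cycles form one sequence of iterates if $\sigma_j^+=\sigma_{j+1}$ for all $j$. By (2.6), (2.8) and (2.10),
$$a(\sigma_j^+)=\frac{D_j}{\Lambda^*}\Big(\tau_j-\frac1{\tau_j}+o(1)\Big),\qquad b(\sigma_j^+)=|\ell_j|^{0.4}(\eta_j+o(1)).$$
On the other hand, $\|\sigma_{j+1}-\sigma^*\|=O(|\ell_j|^{0.52})=o(|D_j|)$. So the joining conditions take the form

$$\tau_j-\frac1{\tau_j}+o(1)=0,\qquad \eta_j+o(1)=0. \tag{2.11}$$

Their left sides are continuous functions of the parameters with indices at most $j+1$.

The Poincaré-Miranda theorem [17] states that a continuous map from a box in $R^d$ to $R^d$ has a zero if each component has opposite signs on the corresponding pair of opposite faces. With $(\tau_{J+1},\eta_{J+1})=(1,0)$ fixed, it solves (2.11) for $j\le J$. Letting $J\to\infty$ along a diagonal subsequence solves all the equations.

*The resulting run.* By (2.11), $\tau_j=1+o(1)$. Hence (2.10) gives
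$$G^Tg_m/\|G\|^2=1+o(1)>c_1 .$$
The test (1.1) thus restarts Algorithm 1 after exactly $m$ steps in every cycle. Lemma 1.1 with $P=1$ supplies the starting point, and (1.1) causes the first restart at $k=3$. Finally, by (2.7) and (2.10),
$$\log|h_{j+1}|=\log|h_j|+\tfrac12\log|h_{j-1}|+O(j).$$
Therefore $\log(1/|h_j|)=O(\rho^j)$. Since each cycle has $n-2$ steps, the lemma follows. □

## 3. Examples with full cycles

In this section $n\ge3$ and $m=n-1$, and $v_1,\dots,v_n$ is the standard basis. If a quadratic cycle has $g_1,\dots,g_m\ne0$, then $G=0$ for it and for all nearby quadratic cycles. By (1.9),
$$G=\ell\,V(\sigma)\nabla C(u)+O(\ell^2+|h|)$$
for a matrix $V(\sigma)$ independent of $C$. Its range is orthogonal to the last direction $u^+$ of the quadratic cycle.

**Lemma 3.1** *There are $A$ and $(u,z),(u',z')\in\mathcal V$ whose quadratic cycles have $m$ nonzero steps, with last directions parallel to $u'$ and $u$ respectively, such that $V(u,z)$ and $V(u',z')$ have rank $n-1$.*

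**Proof** The triples $(A,u,u')$, with $A$ positive definite and $u,u'$ conjugate unit vectors, form a connected analytic manifold. Suppose that $Au'$ is a cyclic vector for $B$ on $u^\perp$, and let $z$ be its last Lanczos vector. The Lanczos process from $z$ gives the same vectors in reverse order. So the cycle from $(u,z)$ has $g_m\parallel Au'$ and $d_m\parallel u'$.

Call the triple good if, in addition, $V(u,z)$ has rank $n-1$. If $z$ is left unnormalized, all operations involved are rational. Goodness is therefore the nonvanishing of a polynomial in $(A,u,u')$. If one good triple exists, the good triples are open and dense, and some triple is good in both orders of $u,u'$. That proves the lemma.

To find one, let $A$ be tridiagonal with nonzero adjacent off-diagonal entries, $u=v_n$ and $Au'\parallel v_{n-1}$. Then $g_k\parallel v_k$, $\beta_1=0$, $\gamma_k=0$ for $k<m$, and $\gamma_m\ne0$.

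For $h=0$ and small $\ell$, the quantities $\beta_1$, $\gamma_k$ $(k<m)$, $u^Tg_k$ and $u^TAd_k$ $(k\ge1)$ are $O(\ell)$. In the usual induction for conjugacy (written out in Lemma 4.1), every error term is then a product of two of them, except the one containing $\gamma_m$. For $1\le i<k\le m$ this gives
$$g_k^Td_i=O(\ell^2),\qquad g_k^Tg_i=O(\ell^2),\qquad d_k^TAd_i=\gamma_ku^TAd_i+O(\ell^2).$$
By (1.11),
$$d_i^TV\xi=\alpha_m\gamma_m\xi^Td_i\quad(1\le i<m),\qquad u^TV\xi=\xi^T\sum_{k=1}^m\alpha_kd_k .$$
These $n-1$ functionals of $\xi$ are independent, so the triple is good. □

**Lemma 3.2** *Algorithms 1 and 3 have a common infinite run of R-order at most $\varphi^{1/(n-1)}$, converging to the minimizer of a $C^\infty$ strongly convex function that is a cubic polynomial near that point.*

**Proof** Take the data of Lemma 3.1. The gradients of a cubic form at two independent vectors can be prescribed freely. So we may choose $C$ with
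$$V(u,z)\nabla C(u)=z',\qquad V(u',z')\nabla C(u')=z .$$

Write $h=\vartheta\ell$. Since $G$ vanishes for $h=\ell=0$, the vector $\hat G=G/\ell$ extends smoothly in $(\sigma,\ell,\vartheta)$. It is nonzero near the two base points. The next cycle has data
$$\sigma^+=(u^+,\hat G/\|\hat G\|),\qquad \ell^+=\Lambda\vartheta\ell,\qquad \vartheta^+=\ell\|\hat G\|/\Lambda ,$$
where we choose signs so that $u^+$ is $u'$ or $u$ at the respective base point. Put $\omega=(\ell,\vartheta)$ and use coordinates for $\sigma$ centered at $(u,z)$. Two consecutive cycles define a smooth map
$$\sigma\mapsto T\sigma+O(\|\sigma\|^2+\|\omega\|),\qquad \omega\mapsto O(\|\omega\|^2). \tag{3.1}$$

We find a convergent orbit by the standard Lyapunov-Perron argument. Choose $r\in(0,1)$ that is not the modulus of an eigenvalue of $T$. Let $P_-$ and $P_+$ be the spectral projections for moduli below and above $r$. Fix $\omega_0$ with nonzero entries and $\|\omega_0\|=\varepsilon^2$, where $\varepsilon$ is small.

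Given a sequence with $\|\sigma_j\|\le\varepsilon r^j$, the second part of (3.1) defines $\omega_j$ with $\|\omega_j\|\le\varepsilon^2r^j$. The remainders $p_j$ in the first part are then $O(\varepsilon^2r^j)$. Hence
$$\tilde\sigma_j=\sum_{i<j}T^{j-1-i}P_-p_i-\sum_{i\ge j}T^{j-1-i}P_+p_i=O(\varepsilon^2r^j),$$
where negative powers are taken on the range of $P_+$. This is a continuous self-map of a convex set that is compact in the product topology. By the Schauder-Tychonoff theorem it has a fixed point, which is an orbit of (3.1).

Along the corresponding cycles $h$ never vanishes, and $|h_{j+1}|$ is comparable to $|h_j||h_{j-1}|$. So $\log(1/|h_j|)=O(\varphi^j)$. Each cycle has $n-1$ steps and ends by the rule $k-t\ge n$. Lemma 1.1 with $P=n-1$ supplies the starting point and places the first restart at $k=n+1$. □

**Lemma 3.3** *Algorithm 2 has a run with $\|g_{k+1}\|/\|g_k\|$ equal to a constant in $(0,1)$ for all $k\ge2$, on a $C^\infty$ strongly convex function that is quadratic near its minimizer.*

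**Proof** For small $\varepsilon>0$ put $c=\sqrt{1-\varepsilon^2}$. Define an orthogonal matrix $U$ by
$$Uv_i=v_{i+1}\ \ (i\le n-2),\qquad Uv_{n-1}=\varepsilon v_1+cv_n,\qquad Uv_n=-cv_1+\varepsilon v_n .$$
Let $A=(I-\varepsilon U)(I-\varepsilon U^T)$, $F=\frac12x^TAx$ and $\bar d=-v_1+(\varepsilon/c)v_n$. Then $(I-\varepsilon U^T)\bar d=-v_1$. Put $g_1=-(c/\varepsilon)v_n$, and for $k\ge2$
$$g_k=(\varepsilon U)^{k-2}v_1,\qquad d_k=(\varepsilon U)^{k-2}\bar d,\qquad x_k=A^{-1}g_k .$$
For $k\ge2$ we obtain
$$Ad_k=y_k,\quad g_{k+1}^Td_k=g_{k+1}^Tg_k=0,\quad g_k^Td_k=-\|g_k\|^2,\quad d_{k+1}=-g_{k+1}+\varepsilon^2d_k .$$
Thus unit steps are exact, $\beta_{k+1}=\varepsilon^2$, and only periodic restarts occur.

The number $v_1^TU^jv_1$ is zero for $1\le j\le n-2$ and is $\varepsilon$ for $j=n-1$. So $g_k^Ty_t\le0$ whenever $t\ge2$ and $2\le k-t\le n-1$. For $t=1$ these products are zero. Every $\gamma_k$ therefore has positive part zero, and Algorithm 2 generates the stated directions.

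It remains to apply Lemma 1.1 with $P=1$, $\bar x=x_2$ and $\Omega=\{0,x_3,x_4,\dots\}$. We have $g_1^Td_2=-1$, $g_1^Td_3=-\varepsilon^2$ and $\sum_{k\ge4}|g_1^Td_k|=O(\varepsilon)$. Also $F(x_2)=\frac12+O(\varepsilon)$. So the right side of (1.12) is $-\frac12+O(\varepsilon)$ on $\Omega$, while $F\ge0$. □

## 4. Order of convergence of the algorithms

We now prove the matching estimates for any run of Algorithm 1 or 3 that satisfies Assumption 1. Write $e_k=\|g_k\|$. The notation $X\lesssim Y$ means that $X$ is at most a constant times $Y$ for all sufficiently late iterations.

Near $x^*$ the function is strongly convex, $f(x_k)$ decreases, and $f(x_k)-f(x^*)$ is comparable to $e_k^2$. Hence

$$e_l\lesssim e_k\quad(l\ge k),\qquad \|y_k-As_k\|\lesssim e_k\|s_k\|. \tag{4.1}$$

The cosine of the angle between $s_k$ and $y_k$ is bounded below. So (1.3) gives

$$\|\beta_kd_{k-1}\|+\|\gamma_kd_t\|\lesssim e_k, \tag{4.2}$$

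also for a direction rejected in Step 4. Every accepted direction satisfies (1.4), since $g_k^Td_k=-e_k^2$ at a restart. It follows that $\|d_k\|$ and $\|s_k\|$ are comparable to $e_k$, and that $|\beta_k|\lesssim1$.

**Lemma 4.1** *Consider a cycle with $t=0$ and steps $1,\dots,M$, and put $\eta=e_0e_1$. Then for $1\le k\le M+1$,*

$$|g_k^Td_i|\lesssim\eta\|d_i\|\quad(0\le i<k),\qquad |g_k^Tg_i|\lesssim\eta e_i\quad(1\le i<k), \tag{4.3}$$

*and for $1\le k\le M$,*

$$|d_k^TAd_i|\lesssim\eta\|d_i\|\quad(0\le i<k). \tag{4.4}$$

**Proof** We use induction on $k$. It has at most $n$ stages, so the constants stay bounded. The second part of (4.3) follows from the first by (4.2) and $g_i=-d_i+\beta_id_{i-1}+\gamma_id_0$. For $k=1$, (4.3) follows from (1.5).

Assume (4.3) up to $k\le M$ and (4.4) up to $k-1$. By (4.1), $|d_k^T(y_i-As_i)|\lesssim\eta\|s_i\|$. So (4.4) is equivalent to $|d_k^Ty_i|\lesssim\eta\|s_i\|$. For $i=0$ this holds by (1.7). For $1\le i<k$, write
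$$d_k^Ty_i=(-g_k+\beta_kd_{k-1})^Ty_i+\gamma_kd_0^T(g_{i+1}-g_i).$$
The last term is $O(\eta e_k)$ by (4.2) and (4.3). The first vanishes for $i=k-1$, and is $O(\eta e_i)$ for $i<k-1$ by the induction hypothesis. This proves (4.4) for $k$.

Finally, $g_{k+1}=g_k+\alpha_kAd_k+O(e_k^2)$ and $e_k^2\lesssim\eta$. Together with (1.5), this gives (4.3) for $k+1$. □

**Lemma 4.2** *If a cycle is ended by (1.1) after $M\le n-2$ steps, then $e_{M+1}\lesssim e_0^{1/2}e_1$. In every other case $e_{M+1}\lesssim e_0e_1$.*

**Proof** Put $k=M+1$. If (1.1) holds, then (4.3) gives $e_k^2\lesssim\eta e_M\lesssim e_0e_1^2$.

If (1.4) fails, the rejected direction $d$ satisfies
$$e_k^2\lesssim|g_k^Td+e_k^2|=|\gamma_kg_k^Td_0|\lesssim\eta e_k .$$

There remains the case $M=n-1$. Fix a large constant $\Gamma$. If $e_i\le\Gamma\eta$ for some $1\le i\le M$, then (4.1) gives $e_n\lesssim\eta$. Otherwise, (4.4) shows that the $A$-inner products of distinct unit vectors $d_i/\|d_i\|$, $0\le i\le n-1$, are $O(1/\Gamma)$. These vectors then form a uniformly well-conditioned basis, and (4.3) again gives $e_n\lesssim\eta$. □

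We can now state and prove the main result.

**Theorem 1** *Let $c_1,c_2\in(0,1)$ and $c_3>1$. With exact line searches and under Assumption 1, the worst-case R-orders are as follows.*

(i) *For Algorithm 1, it is $\rho^{1/(n-2)}$ if $n\ge5$, and $\varphi^{1/2}$ if $n=3$.*

(ii) *For Algorithm 2, it is $1$ if $n\ge3$.*

(iii) *For Algorithm 3, it is $\varphi^{1/(n-1)}$ if $n\ge3$.*

*Each value is attained on a $C^\infty$ strongly convex function that is a polynomial of degree at most three near its minimizer. For $n=4$, the worst-case order of Algorithm 1 lies between $(1+1/\sqrt3)^{1/3}$ and $\varphi^{1/3}$.*

**Proof** Lemmas 2.4, 3.2 and 3.3 give the upper bounds and the examples. As (1.6) is always at least one, (ii) follows. It remains to prove the other lower bounds.

Let $E_j$ be the value of $e_{t+1}$ in the $j$-th cycle. The value of $e_t$ in that cycle is $O(E_{j-1})$ by (4.1). So Lemma 4.2 gives, for large $j$ and some $\Gamma\ge1$,
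$$E_{j+1}\le\Gamma E_jE_{j-1}^{\theta_j}.$$
Here either $\theta_j=\frac12$ and the cycle has at most $n-2$ steps, or $\theta_j=1$ and it has at most $n-1$ steps.

Put $L_j=-\log(\Gamma^2E_j)$. Then $L_{j+1}\ge L_j+\theta_jL_{j-1}$. For a large $J$, we thus have $L_j\ge l_j$ for $j\ge J$, where
$$l_{J-1}=l_J=1,\qquad l_{j+1}=l_j+\theta_jl_{j-1}.$$
Clearly $l_{j-1}\le l_j\le2l_{j-1}$. For $r>1$, the quantity $W_j=l_j+(r-1)l_{j-1}$ satisfies

$$W_{j+1}=rW_j+(\theta_j-r^2+r)\,l_{j-1},\qquad r\,l_{j-1}\le W_j\le(r+1)\,l_{j-1}. \tag{4.5}$$

By (4.1), the R-order is at least $q>1$ if every cycle of $M$ steps multiplies $W_j$ by at least $q^M$.

For Algorithm 1 with $n\ge4$, take $r=\rho$. A cycle with $\theta_j=\frac12$ multiplies $W_j$ by $\rho$. A cycle with $\theta_j=1$ multiplies it by at least
$$\rho+\frac1{2(\rho+1)}=1+\frac1{\sqrt3}.$$
For $n\ge5$ we have $1+1/\sqrt3>\rho^{4/3}\ge\rho^{(n-1)/(n-2)}$, so $q=\rho^{1/(n-2)}$ is admissible. For $n=4$, the value $q=(1+1/\sqrt3)^{1/3}$ is admissible because $q^2<\rho$.

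In the remaining cases take $r=\varphi$. A cycle with $\theta_j=1$ multiplies $W_j$ by $\varphi$. Algorithm 3 has no other cycles, which proves (iii). For Algorithm 1 with $n=3$, a cycle with $\theta_j=\frac12$ has one step. By (4.5), it multiplies $W_j$ by at least $\varphi-1/(2\varphi)>\varphi^{1/2}$. This completes (i). □

Since $\varphi^{1/(n-1)}<2^{1/n}$ for $n\ge4$, the estimate (0.3) can fail for each of the three algorithms in every dimension $n\ge4$. This is a worst-case statement: our starting points are specially chosen, and we make no claim about typical ones.

The proof also shows how to recover the quadratic rate. In Algorithm 3, replace $y_t$ in $\beta_{t+1}$ and in the $\gamma_k$ by
$$g_{t+1}-\nabla f\big(x_{t+1}-\|g_{t+1}\|\,d_t/\|d_t\|\big).$$
This vector has relative error $O(e_{t+1})$ instead of $O(e_t)$, so Lemmas 4.1 and 4.2 hold with $e_1$ in place of $e_0$. Under Assumption 1 and with exact line searches, one extra gradient per cycle then gives R-order at least $2^{1/(n-1)}$.

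## References

[1] Crowder H P, Wolfe P. Linear convergence of the conjugate gradient method. IBM J Res Dev, 1972, 16: 431-433

[2] Powell M J D. Some convergence properties of the conjugate gradient method. Math Program, 1976, 11: 42-49

[3] Cohen A. Rate of convergence of several conjugate gradient algorithms. SIAM J Numer Anal, 1972, 9: 248-259

[4] McCormick G P, Ritter K. Alternative proofs of the convergence properties of the conjugate-gradient method. JOTA, 1974, 13: 497-518

[5] Beale E M L. A derivation of conjugate gradients. in: Lootsma F A, ed. Numerical Methods for Nonlinear Optimization, London, Academic Press, 1972, 39-43

[6] Powell M J D. Restart procedures for the conjugate gradient method. Math Program, 1977, 12: 241-254

[7] Dai Y H, Yuan Y. Convergence properties of Beale-Powell restart algorithm. Science in China, Series A, 1998, 41: 1142-1150

[8] Deng N, Li Z. Global convergence of three terms conjugate gradient methods. Optimization Methods and Software, 1995, 4: 273-282

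[9] Ritter K. On the rate of superlinear convergence of a class of variable metric methods. Numer Math, 1980, 35: 293-313

[10] Powell M J D. On the rate of convergence of variable metric algorithms for unconstrained optimization. in: Proceedings of the International Congress of Mathematicians (Warsaw, 1983), 1984, 1525-1539

[11] Liu B, Li C, Wen Z. The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596, 2026

[12] Xu J, Hu J. A counterexample to a three-step convergence bound for BFGS with exact line search. arXiv:2611.02719, 2026

[13] Powell M J D. Nonconvex minimization calculations and the conjugate gradient method. in: Lecture Notes in Mathematics 1066, Berlin, Springer, 1984, 122-141

[14] Mascarenhas W F. The BFGS method with exact line searches fails for non-convex objective functions. Math Program, 2004, 99: 49-61

[15] Ortega J M, Rheinboldt W C. Iterative Solution of Nonlinear Equations in Several Variables. New York, Academic Press, 1970

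[16] Nicolaides R A. Deflation of conjugate gradients with applications to boundary value problems. SIAM J Numer Anal, 1987, 24: 355-365

[17] Kulpa W. The Poincaré-Miranda theorem. Amer Math Monthly, 1997, 104: 545-550
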